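# GLOBAL IDENTIFIABILITY OF OVERCOMPLETE LINEAR ENCODERS VIA L1 AND VOLUME MINIMIZATION: CAPACITY AND SHARP SAMPLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun & Huang (2025) proposed learning an overcomplete dictionary by minimizing its log-volume plus a weighted $\ell_1$ norm of the coefficients. We ask what this criterion identifies when the coefficients must depend linearly on the data, as they automatically do for a complete dictionary. The criterion then computes the John ellipsoid of the cellular hull of the data, and it can recover an overcomplete encoder exactly without being told its size. We show that a $k\times m$ encoder is identifiable from some data set if and only if the outer products of its rows are linearly independent, so the capacity is exactly $k=m(m+1)/2$. Our main result concerns a Gaussian encoder and Gaussian codes with $\ell$ randomly placed zeros. For $k\le m^{3/2}/\log^7m$, $\ell\le(1-\epsilon)m$ and $\ell/k\to0$, global identifiability has a sharp threshold at
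$$4\gamma^2\,mk^2/\ell^2\ \text{ samples},\qquad \gamma=\int_0^1(1-q^2)^{-1/4}\,dq=1.19814\ldots$$
The constant $\gamma$ is the ground state energy of a spherical spin glass.

## 1 INTRODUCTION

Dictionary learning (DL) looks for a factorization $X=AS$ of a data matrix $X\in\mathbb R^{m\times n}$ in which $S$ has many zeros. If $A$ is square and invertible, this is the same as looking for an *encoder* $W$ such that $WX$ has many zeros. The two tasks separate when $S$ has $k>m$ rows. The sparse codes of a wide dictionary are generally nonlinear in the data. A tall encoder, also called an analysis operator, keeps them linear (Nam et al., 2013).

For wide dictionaries, Sun & Huang (2025) introduced the criterion
$$\underset{A,S}{\text{minimize}}\ \ \frac12\log\det AA^\top+\max_{\|d\|^2=m}\sum_c d_c\|e_c^\top S\|_1\qquad\text{subject to }X=AS.\tag{1}$$
Their analysis reduces a competing code to a linear function of the true one and then inscribes an $m$-dimensional ellipsoid in the cellular hull of the true code. This suggests asking what (1) identifies when linearity is imposed from the start.

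### 1.1 PRIOR WORK ON IDENTIFIABILITY

For complete DL, Hu & Huang (2023) proved global identifiability by volume minimization under a *sufficiently scattered* condition. Sun & Huang (2025) proposed a stronger condition for $k>m$ and stated that $O((k^2/m)\log(k^2/m))$ sparse-Gaussian samples satisfy it. Proposition 1 below shows that their condition allows only one nonzero per sample, so that statement cannot hold as written. We use their criterion but none of their theorems. Inscribed ellipsoids of maximal volume were used for identification by Lin et al. (2018) and Tatli & Erdogan (2021), in models that are not overcomplete.

Log-determinant penalties are common in encoder learning (Hawe et al., 2013; Ravishankar & Bresler, 2013). For overcomplete encoders, the published guarantees we know of concern local identifiability (Yaghoobi et al., 2013), generalization of the objective value (Seibert et al., 2016), and descent and stationary points (Sandbichler & Schnass, 2019). With one zero per sample the data lie on a union of hyperplanes, and Lerman & Zhang (2011) prove global recovery of a known number of subspaces by a different objective. We know of no published global guarantee for minimizing the $\ell_1$ norms of the rows of $WX$ over overcomplete $W$.

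### 1.2 THIS PAPER

We add one constraint to (1) and leave the number of rows $K$ free:
$$\underset{K,\ A\in\mathbb R^{m\times K},\ W\in\mathbb R^{K\times m}}{\text{minimize}}\ \ \frac12\log\det AA^\top+\max_{\|d\|^2=m}\sum_{c=1}^K d_c\|e_c^\top S\|_1\quad\text{subject to }X=AS,\ \ S=WX.\tag{2}$$
We obtain three results.

1. We give a deterministic identifiability condition, which is sufficient and nearly necessary. It retains a single ellipsoid from the family used by Sun & Huang (2025).
2. We characterize the encoders that (2) can identify. A generic encoder qualifies exactly when $k\le m(m+1)/2$.
3. We determine the sample complexity of (2) in a random model, including the leading constant. With $\ell=\alpha m$ zeros per code and $m\ll k\le m^{3/2}/\log^7m$, it is $(5.742\ldots)\,\alpha^{-2}k^2/m$. Thus for linear encoders the order $k^2/m$ is both sufficient and necessary, with no logarithm.

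The first result applies classical duality (John, 1948; Kiefer & Wolfowitz, 1960). The third is the main contribution.

## 2 IDENTIFIABILITY ANALYSIS

Throughout, $m\ge2$, and $\|\cdot\|$ is the Euclidean or operator norm. For $M\succ0$ we write $\|w\|_M=(w^\top Mw)^{1/2}$. We assume that $X$ has rank $m$, and count smaller rank as a failure of identifiability. The *cellular hull* $\operatorname{cell}(X)=\{Xy:\|y\|_\infty\le1\}$ has support function
$$h(w)=\|w^\top X\|_1 .$$

**Definition 1** (Identifiability). An *encoder* is a matrix $W_\natural\in\mathbb R^{k\times m}$ of rank $m$ with nonzero, pairwise nonparallel rows. It is *identifiable* from $X$ if the nonzero rows of every optimal $W$ in (2) span exactly the same $k$ lines as the rows of $W_\natural$.

Merging two rows $aw$ and $bw$ into $\sqrt{a^2+b^2}\,w$ preserves optimality, by Lemma 1 below. After merging, identifiability gives $k$, $W_\natural$ and $S_\natural=W_\natural X$, up to permutation and scaling of rows.

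### 2.1 OPTIMAL SCALING

**Lemma 1.** *Problem (2) has a solution. A pair $(A,W)$ is optimal if and only if $W$ has rank $m$, $A=W^\dagger$, and $M=(W^\top W)^{-1}$ satisfies*
$$h(w)\ge\|w\|_M\ \text{ for all }w,\qquad\text{with equality at every row of }W.\tag{3}$$
*All optimal solutions have the same $M$.*

*Proof.* Feasibility means $AW=I$. Thus $A=W^\dagger+C$ with $CW=0$, and $AA^\top=M+CC^\top$, so $C=0$ is the unique best choice. The second term of (2) is $\sqrt{mt}$, where $t=\sum_ch(w_c)^2$.

Let $\Phi(W)=-\log\det W^\top W+t$. Along each ray $\{\alpha W\}$, both $\Phi$ and the objective are minimized at $t=m$, where the objective equals $(\Phi+m)/2$. Hence they have the same minimizers. A minimizer exists because the matrices $W^\top W$ with $t=m$ form the compact set $m\operatorname{conv}\{ww^\top:h(w)=1\}$.

At a minimizer, append a row $\sqrt\tau\,w$ and differentiate at $\tau=0^+$. This gives the inequality in (3). Rescaling an existing row gives the equality. Conversely, (3) implies for every $W'$ of rank $m$ that
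$$\Phi(W')\ge-\log\det W'^\top W'+\operatorname{Tr}(MW'^\top W')\ge\log\det M+m=\Phi(W).$$
The second inequality is strict unless $W'^\top W'=M^{-1}$. □

By John's theorem, $\|\cdot\|_M$ is the support function of the largest ellipsoid in $\operatorname{cell}(X)$. The equalities in (3) are the scaling rule in Lemma 1 of Sun & Huang (2025).

### 2.2 IDENTIFIABILITY ANALYSIS

Let $W_\natural$ have rows $w_c^\top$. Put $M_\natural=(W_\natural^\top W_\natural)^{-1}$, and let $Q=W_\natural M_\natural^{1/2}$ have rows $q_c^\top$. Let $D=\operatorname{Diag}(\|q_1\|,\dots,\|q_k\|)$, and let $\widetilde S_\natural$ be $S_\natural$ with its rows scaled to unit $\ell_1$ norm.

**Assumption 1.** The rows of $W_\natural$ can be scaled by positive numbers so that $h(w_c)=\|w_c\|_{M_\natural}$ for all $c$. We use this scaling.

**Assumption 2.** The matrices $w_1w_1^\top,\dots,w_kw_k^\top$ are linearly independent.

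**Assumption 3** ($Q$-scattered in the $k$-hypercube). The ellipsoid $\mathcal E_Q=\{D^{-1}Qp:\|p\|\le1\}$ satisfies:

1. $\mathcal E_Q\subseteq\operatorname{cell}(\widetilde S_\natural)$;
2. the relative boundaries of these two sets meet only at the points $\pm D^{-1}Qq_c/\|q_c\|$.

Under Assumption 1 we have $\widetilde S_\natural=D^{-1}QM_\natural^{-1/2}X$. The first requirement therefore says that $h\ge\|\cdot\|_{M_\natural}$, and the second says that equality holds only on the lines $\mathbb Rw_c$. For $k=m$ this is the condition of Hu & Huang (2023).

Sun & Huang (2025) require the cellular hull to contain the set $\mathcal B_m$ of all points $D^\dagger Qp$ with $\|p\|=1$, where $Q$ ranges over *all* $k\times m$ matrices with orthonormal columns. That is much more restrictive.

**Proposition 1.** *Let $m<k$, and let $\widetilde S\in\mathbb R^{k\times n}$ have rows of unit $\ell_1$ norm. If $\mathcal B_m\subseteq\operatorname{cell}(\widetilde S)$, then each column of $\widetilde S$ has at most one nonzero.*

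*Proof.* Fix $i\ne j$. Take $q_i=e_1/\sqrt2$ and $q_j=\pm e_1/\sqrt2$. Set $m-1$ other rows equal to $e_2,\dots,e_m$, and the rest equal to zero. With $p=e_1$ we get $e_i\pm e_j\in\mathcal B_m$.

Write $e_i\pm e_j=\widetilde Sy_\pm$ with $\|y_\pm\|_\infty\le1$. On the support of row $i$, both $y_+$ and $y_-$ equal the sign of that row. On the support of row $j$, they have opposite signs. The two supports are therefore disjoint. □

**Theorem 1.** *Under Assumptions 1–3, $W_\natural$ is identifiable. Conversely, identifiability implies Assumptions 1 and 2 and the first requirement of Assumption 3.*

*Proof.* Under the assumptions, $W_\natural$ is optimal by Lemma 1. Any other solution $W$ has the same $M$, and its rows attain equality in (3), so they lie on the lines $\mathbb Rw_c$. Thus $\sum_ca_cw_cw_c^\top=W^\top W=\sum_cw_cw_c^\top$, where $a_c$ collects the rows on line $c$. Assumption 2 gives $a_c=1$ for all $c$.

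Conversely, merging the rows of a solution produces an optimal rescaling of $W_\natural$, and Lemma 1 gives Assumption 1 and the containment. Suppose $\sum_cz_cw_cw_c^\top=0$ with $z\neq0$, and normalize so that $\min_cz_c=-1$. The rows $\sqrt{1+z_c}\,w_c$ then satisfy (3) but miss a line, a contradiction. □

Unlike the condition in Proposition 1, these assumptions can be met by every encoder that satisfies Assumption 2.

**Theorem 2** (Capacity). *An encoder is identifiable from some finite data set if and only if it satisfies Assumption 2. In particular, almost every encoder with $m\le k\le m(m+1)/2$ is identifiable from suitable data, and no encoder with more rows is.*

The proof is in Appendix A. The number $m(m+1)/2$ is familiar from the contact points of general symmetric convex bodies (Gruber, 1988). Here prescribed contacts must be realized by a cellular hull.

### 2.3 SAMPLE COMPLEXITY ANALYSIS

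A linear code must lie in the column space of the encoder, so we restrict the sparse-Gaussian model to that space. In orthonormal coordinates this is the usual cosparse model for a random tight frame (Nam et al., 2013).

**Assumption 4** (Cosparse-Gaussian model). The encoder $W_\natural\in\mathbb R^{k\times m}$ has i.i.d. standard normal entries and column space $L$. Given $W_\natural$, the columns of $S_\natural$ are independent. To generate one, choose a uniformly random set $\Lambda\subseteq\{1,\dots,k\}$ of size $\ell<m$, and draw a standard Gaussian vector in $L_\Lambda=\{s\in L:s_\Lambda=0\}$. The data are $X=W_\natural^\dagger S_\natural$.

Identifiability is invariant under $(X,W_\natural)\mapsto(TX,W_\natural T^{-1})$. The next theorem therefore also covers data distorted by any unknown invertible $T$.

**Theorem 3** (Sharp threshold). *Fix $\epsilon\in(0,1)$. Under Assumption 4, let $m\to\infty$ with*
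$$m\le k\le m^{3/2}/\log^7m,\qquad1\le\ell\le(1-\epsilon)m,\qquad\ell/k\to0.$$
*Define*
$$n_\star=4\gamma^2\,\frac{mk^2}{\ell^2},\qquad\gamma=\int_0^1(1-q^2)^{-1/4}\,dq,\qquad4\gamma^2=5.742\ldots$$

1. *If $n\ge(1+\epsilon)n_\star$, then with probability tending to one Assumptions 1–3 hold and $W_\natural$ is identifiable.*
2. *If $n\le(1-\epsilon)n_\star$, then the probability that $W_\natural$ is identifiable tends to zero.*

The proof is in Appendix B. In outline, after normalization the mean of $h$ is about $1$ in a typical unit direction, and it has a conical well of depth about $\ell/(2k)$ at each true row. Sampling creates spurious wells, the deepest of which has depth about $\gamma\sqrt{m/n}$. Equating the two depths gives $n_\star$. The usual Sudakov–Fernique comparison gives only $\sqrt{\pi/2}$ in place of $\gamma$, hence $2\pi$ in place of $5.742\ldots$. The exact value requires the spin glass formula.

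For $k=m$, Theorem 3 also gives the sharp threshold $4\gamma^2m^3/\ell^2$ for the condition of Hu & Huang (2023), for sparse-Gaussian codes with $\ell=o(m)$ zeros.

## 3 ALGORITHM VIA CONVEX OPTIMIZATION

Although $K$ is free, (2) reduces to a finite convex problem.

**Proposition 2.** *Every nonzero row $w$ of an optimal $W$ is orthogonal to $m-1$ linearly independent samples.*

*Proof.* Otherwise some nonzero $v\perp w$ is orthogonal to all samples in $w^\perp$. Then $h(w+tv)$ is affine near $t=0$, while $\|w+tv\|_M$ is strictly convex. This contradicts (3). □

List the normals $y_j$ of the hyperplanes spanned by samples, scaled so that $h(y_j)=1$, and solve
$$\underset{a\ge0}{\text{minimize}}\ \ -\log\det\sum_ja_jy_jy_j^\top+\sum_ja_j .$$
By Proposition 2 and the proof of Lemma 1, the rows $\sqrt{a_j}\,y_j$ solve (2). This parallels the facet enumeration method of Lin et al. (2018). There are at most $\binom n{m-1}$ variables, so we obtain polynomial size only for fixed $m$.

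## 4 CONCLUSION

With linear codes, the $\ell_1$ and volume criterion globally identifies overcomplete encoders of unknown size. Its capacity is $m(m+1)/2$ rows, and in the regime of Theorem 3 its sample threshold is $4\gamma^2mk^2/\ell^2$. This threshold belongs to (2) and is not a lower bound for other methods. We have not determined the threshold for $k$ between $m^{3/2}/\log^7m$ and the capacity, or for a fixed ratio $\ell/k$. We also do not give an efficient way to solve (2) for large $m$.

## A PROOF OF THEOREM 2

Necessity is part of Theorem 1. The statement about almost every encoder follows because the matrices $ww^\top$ span the symmetric matrices.

For sufficiency, change coordinates so that $M_\natural=I$, and put $u_c=w_c/\|w_c\|$. By Theorem 1, it suffices to find data with $h(w)\ge\|w\|$ and equality exactly on the lines $\mathbb Ru_c$.

*A continuous data set.* Let $P_c=I-u_cu_c^\top$ and $\phi(w)=\sum_c\|P_cw\|$. The term $\|P_cw\|$ is a positive multiple of the average of $|\langle w,x\rangle|$ over unit vectors $x\perp u_c$. Choose an even function $\chi$ on the sphere that equals $\|P_cw\|$ near $\pm u_c$ and is smooth and positive away from these $2k$ points. Then $\phi-\chi$ is smooth.

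Every smooth even function on the sphere has the form $\int|\langle w,x\rangle|g(x)\,dx$ with $g$ continuous (Schneider, 2014, Section 3.5). For the constant function $1$, $g$ is a positive constant. Hence for small $\alpha>0$ there is a finite positive measure $\mu$ on the sphere such that, for unit $w$,
$$f(w):=\int|\langle w,x\rangle|\,d\mu(x)=1-\alpha(\phi-\chi)(w)+\alpha\phi(w)=1+\alpha\chi(w).$$
By homogeneity, $f(u_c+v)=\sqrt{1+\|v\|^2}+\alpha\|v\|$ for small $v\perp u_c$. Thus $f(u_c)=1$, and the one-sided directional derivative is $f'(u_c;v)=\alpha\|v\|$.

*Discretization.* Partition the sphere into finitely many Borel sets $\Gamma_i$ of diameter at most $\delta$, on each of which every $\operatorname{sign}\langle u_c,x\rangle\in\{-1,0,1\}$ is constant. Take the samples $x_i=\int_{\Gamma_i}x\,d\mu$. Then $h(u_c)=1$, and
$$0\le\int_{\Gamma_i}|\langle w,x\rangle|\,d\mu-|\langle w,x_i\rangle|\le\delta\|w\|\mu(\Gamma_i),$$
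because the difference vanishes unless $\langle w,x\rangle$ changes sign on $\Gamma_i$.

Only the sets contained in $u_c^\perp$ contribute to $f'(u_c;v)-h'(u_c;v)$, and the same bound applies to them. For small $\delta$, convexity therefore gives
$$h(u_c+v)\ge1+\alpha\|v\|/2>\|u_c+v\|\qquad(v\perp u_c,\ 0<\|v\|\le\alpha).$$
In all remaining directions $\chi$ is bounded away from zero, and $h\to f$ uniformly as $\delta\to0$. So $h(w)>\|w\|$ there as well. □

## B PROOF OF THEOREM 3

Change coordinates so that the encoder is $Q=W_\natural(W_\natural^\top W_\natural)^{-1/2}$. Almost surely any $m$ of its rows are independent. Set
$$P=QQ^\top,\qquad\lambda_c=\|q_c\|^2,\qquad u_c=q_c/\|q_c\|,$$
$$\theta=\ell/k,\qquad\kappa=\sqrt{1-\theta},\qquad\sigma=\sqrt{m/n},\qquad\eta=m^{-1/2}\log^2m,\qquad\zeta=k\eta^3.$$
The hypotheses give $\zeta\to0$, $k\eta/m\le\zeta$ and $k/m^2\le\eta$.

Implied constants may depend on $\epsilon$. All error terms are uniform in indices and vectors. *Overwhelming probability* means probability $1-O(m^{-a})$ for every fixed $a$. For a unit vector $w$, let $r(w)$ be its distance to the nearest line $\mathbb Ru_c$.

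### B.1 The random encoder

Reveal $\Lambda$ one element at a time in random order, and let $\Lambda_t$ consist of the first $t$ elements. Put $m_t=m-t$ and $k_t=k-t$. Let $R_t$ project onto $\{q_c:c\in\Lambda_t\}^\perp$. For $j\notin\Lambda_t$ put $\hat q_j=R_tq_j/\|R_tq_j\|$, suppressing the dependence on $t$. Call $\Lambda_t$ *regular* if, for all distinct $i,j\notin\Lambda_t$,
$$\Big|\frac{k_t}{m_t}\|R_tq_j\|^2-1\Big|\le\eta,\qquad|\langle\hat q_i,\hat q_j\rangle|\le\eta,\qquad\Big|\sum_{c\notin\Lambda_t}\langle\hat q_c,\hat q_j\rangle^2-\frac{k_t}{m_t}\Big|\le\eta.\tag{4}$$
Let $H=(P_{ij}^2)_{ij}$ be the Gram matrix of the $q_cq_c^\top$. Such matrices also govern ellipsoid fitting (Potechin et al., 2023).

**Lemma 2.** *With probability $1-o(1)$, $Q$ has the following properties.*

*(a) Given $Q$, the sets $\Lambda_0,\dots,\Lambda_\ell$ are all regular with probability at least $1-m^{-10}$.*

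*(b) $H=(m/k)^2(I+N)+b\lambda\lambda^\top$, where $0\le b\le1/m$ and $\|N\|\le\eta\sqrt{k/m}=o(1)$.*

*Proof.* (a) The case $k=m$ is immediate, so let $k>m$. For fixed $\Lambda_t$, the Gram matrix of the vectors $R_tq_j$ is the projection onto $L_{\Lambda_t}$, a uniformly random $m_t$-dimensional subspace of $\mathbb R^{k_t}$. We show that (4) holds with overwhelming probability, with errors $O(\eta_0)$ for $\eta_0=\eta/\log m$. A union bound over $t$ and Markov's inequality then give (a). Since $m_t\ge\epsilon m$, the calculation is the same for every $t$, and we write it for $t=0$.

The variable $\lambda_i$ has law $\operatorname{Beta}(m/2,(k-m)/2)$, so $\delta_i:=k\lambda_i/m-1=O(\eta_0)$. Fix $j$ and write
$$p=Pe_j/\sqrt{\lambda_j}=\sqrt{\lambda_j}\,e_j+\sqrt{1-\lambda_j}\,\tilde p.$$
The vector $\tilde p$ is uniform on the unit sphere of $e_j^\perp$. For $i\ne j$ this gives $p_i^2\le\tilde p_i^2=O(\eta_0^2m/k)$, and hence $\langle u_i,u_j\rangle^2=p_i^2/\lambda_i=O(\eta_0^2)$. Also,
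$$\sum_i\langle u_i,u_j\rangle^2=\frac km\sum_i\frac{p_i^2}{1+\delta_i}=\frac km-\frac km\sum_{i\ne j}\delta_ip_i^2+O(\eta_0).\tag{5}$$

Given $p$, the matrix $P-pp^\top$ projects onto a uniformly random $(m-1)$-dimensional subspace of $\{e_j,\tilde p\}^\perp$. Thus, for $i\ne j$,
$$\mathbb E[\lambda_i\mid p]=p_i^2+\frac{m-1}{k-2}(1-\tilde p_i^2),\qquad\text{so}\qquad\mathbb E[\delta_i\mid p]=O(\eta_0^2).$$
As a function of the rotation generating this subspace, $\sum_{i\ne j}\delta_ip_i^2$ is Lipschitz in the Frobenius norm, with constant $2(k/m)\sqrt m\max_{i\ne j}p_i^2=O(\eta_0^2\sqrt m)$. A $1$-Lipschitz function on $SO(d)$ deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2}$ (Meckes, 2019, Chapter 5). The sum is therefore $O(\eta_0^2+\eta_0^2\sqrt{m/k}\log m)$, and its contribution to (5) is $O(\eta_0)$.

(b) Let $w_i$ be the original Gaussian rows, and let $\Gamma$ be the Gram matrix of the matrices $w_iw_i^\top-\|w_i\|^2I/m$. Their unit normalizations $y_i$ are independent. Each has second moment proportional to the identity on the space of traceless symmetric matrices, whose dimension exceeds $k$. For such unit vectors, Theorem 5.62 of Vershynin (2012) states that
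$$\mathbb E\big\|(\langle y_i,y_j\rangle)_{ij}-I\big\|\le C\Big(\log k\cdot\mathbb E\max_j\sum_{i\ne j}\langle y_i,y_j\rangle^2\Big)^{1/2}.$$
Here $\mathbb E\max_{i\ne j}\langle y_i,y_j\rangle^2=O(m^{-2}\log^2m)$. The norms $\|w_i\|$ are independent of the $y_i$, and $\mathbb E\max_i(\|w_i\|^2/m-1)^2=O(m^{-1}\log m)$. Consequently
$$\mathbb E\|\Gamma/m^2-I\|=O(m^{-1}\sqrt k\log^{3/2}m)=o(\eta\sqrt{k/m}).$$

The Wishart matrix $V=W_\natural^\top W_\natural$ is independent of $Q$, and $\langle w_i,w_j\rangle=q_i^\top Vq_j$. Its second moments give
$$\mathbb E[\Gamma\mid Q]=(k^2+k-2k/m)H-(k^2/m-k)\lambda\lambda^\top.$$
Solve for $H$ and apply the inequalities of Jensen and Markov. □

From now on we fix such a $Q$. Irregular sets contribute $O(m^{-9})=o(\theta\eta)$ in total to the expectations of bounded quantities below, and we absorb this in the error terms.

### B.2 The expected support function

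Let $B_t=(m/m_t)R_t$ and $\nu_t(w)=(w^\top B_tw)^{1/2}$. Note that $\|B_t\|\le1/\epsilon$. Up to a constant factor, a sample is $x=\sqrt{\pi/2}\,B_\ell^{1/2}g$ with $g$ standard normal. After rescaling the data, the support function and its mean are
$$h(w)=\frac1n\sum_{i=1}^n|\langle w,x_i\rangle|,\qquad f(w)=\mathbb Eh(w)=\mathbb E\nu_\ell(w).$$

**Lemma 3.** *For unit vectors $w,w'$ and $t\le\ell$,*
$$\|\mathbb EB_t-I\|=o(\theta),\qquad\mathbb E\big(w^\top(B_t-I)w'\big)^2=O(\theta).\tag{6}$$
*Moreover:*

*(a) $f(u_c)=\kappa+O(\theta\eta)$.*

*(b) For unit $w$ and $r=r(w)$, we have $\ \kappa+\theta\frac r{1+r}-o(\theta)\le f(w)\le1+o(\theta)$.*

*(c) For $v\perp u_c$ with $\|v\|\le1$, we have $\ f(u_c+v)\ge\|u_c+v\|f(u_c)+\theta\|v\|\,(1-o(1)-C\|v\|)$.*

*Proof.* Suppose $\Lambda_t$ is regular, and let $J$ be the next index. Sums run over $j\notin\Lambda_t$. Since $\sum_jR_tq_jq_j^\top R_t=R_t$, we have
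$$\frac1{k_t}\sum_j\hat q_j\hat q_j^\top=\frac{R_t+O(\eta)}{m_t},\qquad B_{t+1}-B_t=\frac m{m_t-1}\Big(\frac{R_t}{m_t}-\hat q_J\hat q_J^\top\Big),\tag{7}$$
with the error measured in operator norm.

For a unit vector $y$, put $a_j=\langle y,\hat q_j\rangle$. Let $\mathcal J$ index the $\lceil\sqrt\zeta/\eta\rceil$ largest values of $|a_j|$. Gershgorin's theorem gives $\sum_{\mathcal J}a_j^2\le1+\sqrt\zeta$. Outside $\mathcal J$ we therefore have $a_j^2\le2\eta/\sqrt\zeta$, while $\sum_ja_j^2=O(k/m)$. Thus
$$\sum_{j\in\mathcal J}a_j^2\le1+o(1),\qquad\sum_{j\notin\mathcal J}a_j^4=o(1).\tag{8}$$
By (7), the increment of $B_t$ has conditional mean $O(\eta/m)=O(\zeta/k)$. By (8) and Cauchy–Schwarz, the increment of $w^\top B_tw'$ has conditional second moment $O(1/k)$. Summing the drifts and the martingale variances proves (6). Jensen's inequality gives the upper bound in (b).

Now take $y=R_tw/\|R_tw\|$, so that $\nu_{t+1}(w)=\nu_t(w)\sqrt{m_t/(m_t-1)}\sqrt{1-a_J^2}$. Write
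$$\sqrt{1-a^2}=1-a^2/2-\psi(a),\qquad\psi(a)=\tfrac12\big(1-\sqrt{1-a^2}\big)^2\le a^4/2.$$
Then
$$\mathbb E[\nu_{t+1}(w)\mid\Lambda_t]=\nu_t(w)\Big(1-\frac{\Psi_t}{k_t}+O(m^{-2})\Big),\qquad\Psi_t=\frac12\Big(\sum_ja_j^2-\frac{k_t}{m_t}\Big)+\sum_j\psi(a_j).\tag{9}$$
The first term of $\Psi_t$ is $o(1)$ by (7), and the second is bounded by (8). If $R_tw=0$, then $\nu_{t+1}(w)=\nu_t(w)=0$.

(a) For $w=u_c$ and $c\notin\Lambda_t$ we have $y=\hat q_c$. By (4), $\Psi_t=\frac12+O(\eta+k\eta^4)=\frac12+O(\eta)$. The factor in (9) is thus $\sqrt{k_{t+1}/k_t}+O(\eta/k)$. Multiply over $t<\ell$.

(b) We have $a_j=w^\top B_tu_j/(\nu_t(w)\nu_t(u_j))$. By (4), $\nu_t(u_j)=1+o(1)$. By (6), $\nu_t(w)=1+o(1)$ with probability $1-o(1)$.

For the numerator, multiply the increment $w^\top(B_{s+1}-B_s)u_j$ by the indicator that $\Lambda_s$ is regular and $j\notin\Lambda_{s+1}$. By (4) and (7), the result is $O(\eta)$, with conditional second moment $O(\eta^2/m)$ and conditional mean $O(\eta/m+1/k)$. The martingale Bernstein inequality gives, with overwhelming probability over the regular orderings,
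$$\max_{j\notin\Lambda_t}|w^\top B_tu_j-\langle w,u_j\rangle|=O(\eta\log^2m+\theta)=o(1).$$
Hence $\max_j|a_j|\le\sqrt{1-r^2}+o(1)$ with probability $1-o(1)$.

The function $\psi(a)/a^2$ is continuous and increasing on $[0,1]$, and its value at $\sqrt{1-r^2}$ is $\frac12-\frac r{1+r}$. By (8), $\mathbb E[\nu_t(w)\Psi_t]\le\frac12-\frac r{1+r}+o(1)$. Sum (9) over $t$ and use $\kappa=1-\theta/2+o(\theta)$.

(c) Write $u=u_c$, $\nu=\nu_\ell$ and $w=(u+v)/\|u+v\|$, so that $\|w-u\|\le\|v\|$. Put
$$U=\nu(w)^2-\nu(u)^2=(w-u)^\top(B_\ell-I)(w+u).$$
By (6), $\mathbb EU=o(\theta)\|v\|$ and $\mathbb EU^2=O(\theta)\|v\|^2$. The identity $2\nu=1+\nu^2-(\nu-1)^2$ gives
$$2(f(w)-f(u))=\mathbb EU+\mathbb E\big[(\nu(u)-1)^2-(\nu(w)-1)^2\big].\tag{10}$$
The bracket is always $O(\|v\|)$, so irregular sets contribute $o(\theta)\|v\|$.

The same identity, with (a) and (6), gives $\mathbb E(\nu(u)-1)^2=\theta+o(\theta)$. The event $c\in\Lambda$ contributes exactly $\theta$ to this, so its complement contributes $o(\theta)$. For regular $\Lambda\not\ni c$ we have $\nu(u)\ge1/2$, and thus $|\nu(w)-\nu(u)|\le2|U|$. The bracket in (10) is then at least $-4|U||\nu(u)-1|-4U^2$. By Cauchy–Schwarz, these sets contribute at least $-o(\theta)\|v\|-C\theta\|v\|^2$.

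When $c\in\Lambda$, the bracket is at least $2\nu(v)-C\|v\|^2$. Conditionally on this event, $\Lambda$ has the law of $\Lambda_{\ell-1}\cup\{c\}$ given $c\notin\Lambda_{\ell-1}$, and
$$\nu(v)^2\ge v^\top B_{\ell-1}v-\frac{(v^\top B_{\ell-1}u)^2}{u^\top B_{\ell-1}u}.$$
Since $\Pr[c\notin\Lambda_{\ell-1}]\to1$, (6) gives $\mathbb E[\nu(v)\mid c\in\Lambda]\ge(1-o(1))\|v\|$. Substitute these bounds in (10) and multiply by $\|u+v\|/2$. □

### B.3 The sampling error

The next lemma applies Lindeberg replacement to a free energy, following Chatterjee (2005) and Carmona & Hu (2006). Dembo et al. (2017) similarly obtained a ground state energy as the second-order term of a random optimization problem.

**Lemma 4.** *For all $C_0,\delta>0$ there is $\delta'>0$ with the following property. Let $Y$ and $G$ be centered continuous processes on a compact subset $T$ of the unit ball of $\mathbb R^m$, with $G$ Gaussian. Suppose that:*

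- *for both processes, the values have subgaussian norm at most $C_0$ and the increments have subgaussian norm at most $C_0\|w-w'\|$;*
- *their covariance functions differ by at most $\delta'$;*
- *$m\ge1/\delta'$ and $m/n\le\delta'$.*

*Then, for independent copies $Y_i$ of $Y$, with probability at least $1-e^{-\delta'm}$,*
$$\Big|\max_Tn^{-1/2}\sum_{i=1}^nY_i-\mathbb E\max_TG\Big|\le\delta\sqrt m.$$

*Proof.* Constants here depend on $C_0$. Let $\bar Y=n^{-1/2}\sum_iY_i$, and take a $\rho$-net $\mathcal N\subseteq T$ of size at most $(3/\rho)^m$. Apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) on the balls of radius $2\rho$ about net points. A union bound gives
$$\sup_{\|w-w'\|\le\rho}|\bar Y(w)-\bar Y(w')|\le C\rho\sqrt{m\log(3/\rho)}\tag{11}$$
with probability at least $1-2e^{-m}$. The same holds for $G$.

Put $\tau=\beta\sqrt{m/n}$ and $F=\log\sum_{w\in\mathcal N}\exp(\tau\sum_iY_i(w))$. Then $F/(\beta\sqrt m)$ is within $\sqrt m\log(3/\rho)/\beta$ of $\max_{\mathcal N}\bar Y$. Choose $\rho$, and then $\beta$, so that this error and (11) are each at most $\delta\sqrt m/10$. We may assume $\tau\le1$.

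Deleting $Y_i$ lowers $F$ by $\varphi(\tau)$, where $\varphi(s)=\log\langle e^{sY_i}\rangle$ and $\langle\cdot\rangle$ averages over a probability measure on $\mathcal N$ that is independent of $Y_i$. For $s\in[0,1]$ we have $|\varphi'''(s)|\le8\langle|Y_i|^3e^{|Y_i|}\rangle\langle e^{|Y_i|}\rangle$, which has bounded expectation. Hence
$$\mathbb E_{Y_i}\varphi(\tau)=\frac{\tau^2}2\mathbb E_{Y_i}\big[\langle Y_i^2\rangle-\langle Y_i\rangle^2\big]+O(\tau^3).$$
The leading term depends only on the covariance of $Y_i$. Replacing the $Y_i$ one at a time by independent copies of $G$ therefore changes $\mathbb EF$ by at most $m\beta^2(\delta'+C\beta\sqrt{\delta'})$. This is at most $\delta\beta m/10$ for small $\delta'$.

Jensen's inequality gives $e^{|\varphi(\tau)|/\tau}\le\langle e^{|Y_i|}\rangle$. The Doob martingale differences of $F$ are thus conditionally subexponential with scale $O(\tau)$. By Bernstein's inequality, $|F-\mathbb EF|\le\delta\beta m/10$ except with probability $2e^{-cm}$, where $c=c(C_0,\delta)>0$.

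The same concentration holds after the replacement, when $\bar Y$ has the law of $G$. Finally, $\max_TG$ is within $\delta\sqrt m/10$ of its mean with high probability, by Gaussian concentration. Adding the errors proves the lemma. □

For standard normal variables $g_1,g_2$ with correlation $q$, define
$$\xi(q):=\frac\pi2\operatorname{Cov}(|g_1|,|g_2|)=\sqrt{1-q^2}+q\arcsin q-1.$$
Then $\xi'(q)=\arcsin q$ and $\xi''(q)=(1-q^2)^{-1/2}$, so the Taylor coefficients of $\xi$ are nonnegative. We need the zero-temperature Crisanti–Sommers formula.

**Theorem 4** (Chen & Sen, 2017, Theorem 1; Jagannath & Tobasco, 2017). *Let $\xi_0$ be a polynomial of degree at least two with nonnegative coefficients. Let $G$ be a centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi_0(\langle w,w'\rangle)$. Then*
$$\lim_{d\to\infty}\frac{\mathbb E\max G}{\sqrt d}=\frac12\inf_\phi\Big\{\xi_0'(0)\phi(0)+\int_0^1\Big(\xi_0''\phi+\frac1\phi\Big)\Big\},$$
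*where $\phi$ ranges over the continuous, nonnegative, nonincreasing, concave functions on $[0,1]$.*

The cited statements use an external field in place of a linear term. By rotation invariance, the linear term is asymptotically a field of squared strength $\xi_0'(0)$. A constant term does not affect the expected maximum.

**Lemma 5.** *Let $G$ have covariance $\xi(\langle w,w'\rangle)$ on the unit sphere of $\mathbb R^m$. For a unit vector $u$ and fixed $r\in(0,1]$, let $T_r=\{w:\|w\|=1,\ \langle w,u\rangle=\sqrt{1-r^2}\}$. Then*
$$\limsup_{m\to\infty}\frac{\mathbb E\max_{T_r}G}{\sqrt m}\le\frac{2\gamma r}{1+r},\qquad\lim_{m\to\infty}\frac{\mathbb E\max_{T_1}G}{\sqrt m}=\gamma.$$

*Proof.* If a covariance $\xi_0$ has nonnegative Taylor coefficients, its increments have variance at most $\xi_0'(1)\|w-w'\|^2$. By the Sudakov–Fernique inequality, its expected maximum on $T_r$ is at most $r\sqrt{m\xi_0'(1)}$. Taking $\xi_0=\xi$ settles the case $r\le3/4$, since $\frac74\sqrt{\pi/2}<2\gamma$.

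Let $\xi_p$ be the Taylor polynomial of $\xi$ of degree $p$. The same bound, applied to $\xi-\xi_p$, shows that truncation changes the normalized expected maximum by an amount that vanishes as $p\to\infty$, uniformly in $m$.

Put $a=1-r^2$. Identifying $T_r$ with a unit sphere turns the covariance into $\xi_p(a+r^2q)$. After changing variables and rescaling $\phi$, Theorem 4 gives the limit
$$\frac12\inf_\phi\Big\{\xi_p'(a)\phi(a)+\int_a^1\Big(\xi_p''\phi+\frac1\phi\Big)\Big\}.$$
The function $\phi(q)=(1-q^2)^{1/4}$ is admissible, and $\xi'(a)\phi(a)\le\int_0^a\xi''\phi$. The limit is therefore at most
$$\gamma-\frac12\int_0^a(1-q^2)^{-1/4}\,dq\le\gamma-\frac{1-r^2}2.$$
This is at most $2\gamma r/(1+r)$ whenever $(1+r)^2\ge2\gamma$, which holds for $r\ge3/4$.

For $r=1$, the arithmetic–geometric mean inequality bounds the limit below by $\int_0^1\sqrt{\xi_p''}$, which increases to $\gamma$. □

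**Lemma 6.** *Suppose $\sigma\to0$, and let $Z=f-h$. There is a constant $r_0>0$ such that, with probability $1-o(1)$:*

*(a) $|Z(u_c)|\le\eta\sigma$ for all $c$.*

*(b) $Z(w)\le\big(\frac{2\gamma r(w)}{1+r(w)}+o(1)\big)\sigma$ for all unit $w$, and $Z(w)\ge(\gamma-o(1))\sigma$ for some unit $w$.*

*(c) For all $c$ and $v\perp u_c$, we have $Z'(u_c;v)\le2\sigma\|v\|$. If $\theta^2\le\|v\|\le r_0$, then also $Z(u_c+v)-Z(u_c)\le2\sigma\|v\|$.*

*Proof.* The vector $x$ is subgaussian with bounded constant, so a union bound gives (a).

Given $\Lambda$, the vector $x$ is Gaussian with covariance $(\pi/2)B_\ell$. By (6), its three-dimensional marginals converge in law, uniformly, to those of $\sqrt{\pi/2}\,g$. Uniform integrability shows that $Y(w)=f(w)-|\langle w,x\rangle|$ has covariance $\xi(\langle w,w'\rangle)+o(1)$ on the sphere.

Apply Lemmas 4 and 5 to the sets $T_r$ around every $u_c$, with $\arcsin r$ in a fixed finite grid containing $\pi/2$. The exponential probability bound permits the union over $c$. Extend to all $w$ by (11) and evenness, and let the mesh tend to zero slowly. This proves (b).

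For (c), put $u=u_c$. On the unit ball of $u^\perp$ define
$$V_s(v)=\frac{|\langle u+sv,x\rangle|-|\langle u,x\rangle|}s,\qquad V_0=\lim_{s\downarrow0}V_s.$$
These processes satisfy $|V_s(v)-V_s(v')|\le|\langle v-v',x\rangle|$. Moreover, $V_s(v)=\operatorname{sign}(\langle u,x\rangle)\langle v,x\rangle$ unless $|\langle u,x\rangle|\le s|\langle v,x\rangle|$, an event of probability $O(s)+o(1)$.

So for $r_0$ small, $s\le r_0$ and $m$ large, the covariance of $V_s$ is within any prescribed $\delta'$ of $(\pi/2)\langle v,v'\rangle$. The Gaussian process with that covariance has expected maximum at most $\sqrt{\pi m/2}$, and $\sqrt{\pi/2}<4/3$. Lemma 4, applied to $\mathbb EV_s-V_s$, gives
$$\max_{\|v\|\le1}\frac{Z(u+sv)-Z(u)}s\le\frac43\sigma,$$
with the directional derivative at $s=0$. Take a union over $c$, over $s=0$, and over the $O(\log m)$ scales $s=r_0(2/3)^j\ge\theta^2$. □

### B.4 The optimal scaling

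For $z\in\mathbb R^k$ put $\Delta(z)=\sum_cz_cq_cq_c^\top$, and let $\mathcal S$ be the space of these matrices. Note that $I=\Delta(\mathbf 1)\in\mathcal S$ and $\|\Delta(z)\|\le\|z\|_\infty$.

**Lemma 7.** *Let $0<\mu\le2\sqrt{m/k}$, and let $a\in\mathbb R^k$ satisfy $\|a\|_\infty=O(\eta\mu)$. Then there is $z$ such that*
$$u_c^\top(I+\Delta(z))^{-1}u_c=1+a_c\ \text{ for all }c,\qquad\|\Delta(z)\|=O(\zeta\mu),\qquad\|z\|_\infty=O(\zeta\mu k/m).$$

*Proof.* By Lemma 2(b), $H\succeq\frac12(m/k)^2I$. Since $\|\Delta(z)\|_F^2=z^\top Hz$, for all $y,z$ we have
$$\|\Delta(H^{-1}y)\|_F\le\sqrt2\,\frac km\|y\|,\qquad\|z\|\le\sqrt2\,\frac km\|\Delta(z)\|_F.\tag{12}$$
Take $y_c=\lambda_ca_c$, $z_1=H^{-1}y$ and $\Delta_1=\Delta(z_1)$. Then $u_c^\top\Delta_1u_c=a_c$, and $\|\Delta_1\|_F=O(\sqrt k\,\eta\mu)$.

To bound the operator norm, let $z_0=(k/m)^2(y-b\langle\lambda,y\rangle\mathbf 1)$. Since $H\mathbf 1=\lambda$ and $\sum_c\lambda_c=m$, we have $Hz_0=(I+N)y$ and $\|z_0\|_\infty=O(\eta\mu k/m)$. Also $z_1-z_0=-H^{-1}Ny$, so (12) gives $\|\Delta(z_1-z_0)\|_F=O(\eta^2\mu k/\sqrt m)$. Therefore
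$$\|\Delta_1\|=O(\eta^2\mu k/\sqrt m)=O(\zeta\mu),\qquad\|z_1\|_\infty=O(\zeta\mu k/m),$$
$$\|\Delta_1\|\,\|\Delta_1\|_F=O(\zeta\mu^2\sqrt{k/m})=O(\zeta\mu).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. For $\Delta\in\mathcal S$, the required equations are equivalent to
$$\Delta=-\Delta_1+\Pi\big(\Delta^2(I+\Delta)^{-1}\big).$$
Take $\rho=C\zeta\mu$ with $C$ large. On the ball $\{\Delta\in\mathcal S:\|\Delta+\Delta_1\|_F\le\rho\}$, for large $m$,
$$\|\Delta^2(I+\Delta)^{-1}\|_F\le2\big(\|\Delta_1\|\|\Delta_1\|_F+2\rho\|\Delta_1\|+\rho^2\big)\le\rho.$$
Brouwer's theorem gives a solution in this ball. The bound on $z$ follows by applying (12) to $z+z_1$. □

### B.5 Proof of the threshold

Put $\mu=\max(\theta,\sigma)$. Whenever $\sigma\to0$ and $\mu\le2\sqrt{m/k}$, Lemmas 3(a) and 6(a) allow us to apply Lemma 7 with $a_c=h(u_c)^2/\kappa^2-1$. The matrix $M=\kappa^2(I+\Delta(z))^{-1}$ then satisfies
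$$M^{-1}\in\mathcal S,\qquad\|u_c\|_M=h(u_c)\ \text{ for all }c,\qquad\|M-\kappa^2I\|=o(\mu).\tag{13}$$

**Above the threshold.** Here $2\gamma\sigma\le\theta/\sqrt{1+\epsilon}$, so $\mu=\theta\le m/k$ and $\|z\|_\infty=o(1)$. The rescaled encoder with rows $\sqrt{1+z_c}\,q_c/\kappa$ has $M_\natural=M$, so it satisfies Assumption 1. Assumption 2 holds because $H\succ0$. It remains to prove that $h(w)>\|w\|_M$ off the lines $\mathbb Ru_c$.

First let $u=u_c$ and $v\perp u$. Choose a constant $r_1\le\min(r_0,1)$ so that the last term in Lemma 3(c) is at least $0.9\theta\|v\|$ for $\|v\|\le r_1$ and large $m$. Since $2\sigma<\theta/\gamma<0.84\theta$, Lemma 6(a) and (c) give
$$h(u+v)\ge\|u+v\|h(u)+0.05\,\theta\|v\|\qquad(\theta^2\le\|v\|\le r_1).\tag{14}$$
For $\|v\|<\theta^2$, convexity gives
$$h(u+v)\ge h(u)+f'(u;v)-Z'(u;v)\ge h(u)+0.06\,\theta\|v\|.$$
Since $\|u+v\|-1\le\theta^2\|v\|$ in this range, (14) holds here too. On the other hand, (13) gives $\|u+v\|_M\le\|u+v\|h(u)+o(\theta)\|v\|$. The strict inequality follows for $0<\|v\|\le r_1$.

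Every remaining unit vector $w$ has $r=r(w)\ge r_1/2$. By Lemma 3(b), Lemma 6(b) and (13),
$$h(w)-\|w\|_M\ge(\theta-2\gamma\sigma)\frac r{1+r}-o(\theta)>0.$$
Thus Assumption 3 holds, and Theorem 1 gives identifiability.

**Below the threshold.** By passing to subsequences, we may treat two cases separately.

Suppose first that $n\ell<k(m-1)$. Almost surely $S_\natural$ has exactly $n\ell$ zeros, so some row has fewer than $m-1$. Proposition 2 rules out identifiability.

Otherwise $\sigma^2\le2\theta\le2m/k$, so Lemma 6 and (13) hold with probability $1-o(1)$. Suppose that the encoder is identifiable on this event. Theorem 1 provides $M'\succ0$ with $M'^{-1}\in\mathcal S$ and $h\ge\|\cdot\|_{M'}$, with equality at every $u_c$. Then $M'-M$ is orthogonal to $\mathcal S$, and hence
$$0=\operatorname{Tr}\big[(M^{-1}-M'^{-1})(M'-M)\big]=\sum_i(\omega_i+\omega_i^{-1}-2),$$
where $\omega_i>0$ are the eigenvalues of $M^{-1}M'$. It follows that $M'=M$.

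The hypothesis $n\le(1-\epsilon)n_\star$ says that $\theta/2\le\sqrt{1-\epsilon}\,\gamma\sigma$. In particular $\mu=O(\sigma)$. By (13), every unit vector $w$ satisfies
$$h(w)\ge\|w\|_M\ge1-\sqrt{1-\epsilon}\,\gamma\sigma-o(\sigma).$$
But Lemmas 3(b) and 6(b) give a unit vector with $h(w)\le1-\gamma\sigma+o(\sigma)$. This is a contradiction for large $m$, which proves Theorem 3. □
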